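# How Far the Geometric Mutual Information Is from Concave

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yasaei Sekeh and Hero introduced the geometric mutual information (GMI) and stated that it is concave in the input distribution. We show that it is not, and we find the optimal factor up to which it is concave, for every value of its parameter $p$. This factor equals $1/(1-p)$ exactly when $p\ge 0.13706\ldots$, and it grows like $1/(4\sqrt p)$ as $p\to0$. We then show that changing the divergence does not help unless one returns to Shannon's measure. Every mutual $f$-information that is not a multiple of Shannon's fails to be quasi-concave, and its maximum over input distributions is NP-hard to compute. No smoothness of $f$ is needed. For the GMI we approximate this maximum within $\varepsilon$ in polynomial time with exponent $O(1/\varepsilon)$, and we prove that this order is optimal under the Gap Exponential Time Hypothesis.

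## 1. Introduction

Dependency measures serve as objectives in feature selection, experimental design and communication. Shannon mutual information (MI) suits this role because, for a fixed conditional law of $\mathbf Y$ given $\mathbf X$, it is concave in the law of $\mathbf X$. Pooling input populations therefore never lowers it below their average. Its maximum over inputs, the channel capacity, can be computed efficiently [2,3].

Shannon MI is difficult to estimate from multivariate samples. Yasaei Sekeh and Hero [1] proposed instead the geometric mutual information $I_p$, the Henze–Penrose divergence [4,5] of the joint law from the product of its marginals. They estimate it with a minimal spanning tree, and $p$ is the proportion in which the sample is split. Theorem 1(i) of [1] states that the GMI retains the concavity of Shannon MI.

This paper determines how much of that property can be had, either from the GMI or from any other $f$-divergence. The statement in [1] is false for every $p$, and we give its optimal replacement. We also prove that, unless $\mathrm P=\mathrm{NP}$, multiples of Shannon MI are the only mutual $f$-informations whose capacity can be computed efficiently. The estimation results of [1] do not use concavity.

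### 1.1. Related work

Mutual $f$-information was studied by Ziv and Zakai [6]. Csiszár [7] defined a variant in which the output marginal is replaced by the best reference law. This variant is a minimum of linear functions of the input law, so it is concave [8, Theorem 4]. Ho and Verdú [9] give related results for Rényi's measures.

Less is known when the true marginal is used. For the identity channel, Masiha, Gohari and Yassaee [8, Theorem 5] prove concavity when $f'''\le0$, and Wang and Gohari [10] study the maximizing input. The latter also characterize Shannon MI, among strictly convex $C^2$ generators, by a symmetry of conditional information. Not every familiar property singles out Shannon MI: Abin and Gohari [11] construct many other subadditive $f$-informations.

We do not claim that the bare failure of concavity for smooth generators is new. It is closely tied to two known facts. The mean minimizes expected loss only for Bregman divergences [12], and relative entropy is essentially the only Bregman divergence that is also an $f$-divergence (see [13]). To our knowledge, the sharp constant and the complexity results below are new. Kovačević, Stanojević and Šenk [14] prove NP-hardness of maximizing Shannon MI over couplings, where the channel varies. Here the channel is fixed.

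We use two standard devices: sparsification by sampling, as in [15], and grouping of clauses in reductions from satisfiability, as in [16].

### 1.2. Contribution

We prove three results.

1. The GMI is concave up to an explicit factor $K_p>1$, and up to no smaller factor.
2. For every convex generator not of Shannon type, the associated information is not quasi-concave and its capacity is NP-hard. This covers the GMI and the $\chi^2$, Hellinger, Jensen–Shannon and total variation informations.
3. The GMI capacity has a polynomial time approximation scheme whose exponent has optimal order under the Gap Exponential Time Hypothesis.

### 1.3. Organization

Section 2 gives the definitions and the three theorems. Section 3 gives a small counterexample and values of $K_p$. Section 4 concludes, and Section 5 contains the proofs.

We write $\mathbb E$ for expectation, fix $p\in(0,1)$, and set $q=1-p$. A channel $W$ is a conditional density $W(y|x)$ with respect to a $\sigma$-finite measure $\mathrm dy$, which is counting measure on finite alphabets. An input law $P$ produces the output density $PW$.

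## 2. Concavity and capacity of the GMI

Let $\phi:(0,\infty)\to\mathbb R$ be convex with $\phi(1)=0$, and put $\Phi(t,m)=m\,\phi(t/m)$. The $\phi$-information and the $\phi$-capacity are

$$
I_\phi(P,W)=\mathbb E_{\mathbf X\sim P}\int\Phi\big(W(y|\mathbf X),PW(y)\big)\,\mathrm dy,\qquad C_\phi(W)=\sup_P I_\phi(P,W). \tag{1}
$$

We say that $\phi$ is of *Shannon type* if $\phi(t)=at\log t+b(t-1)$ with $a\ge0$. Then $I_\phi$ is $a$ times Shannon MI.

The GMI $I_p$ of [1], and its capacity $C_p$, correspond to

$$
\Phi_p(t,m)=\frac{pq\,(t-m)^2}{pt+qm}=qt+pm-\frac{tm}{pt+qm}. \tag{2}
$$

This function is convex and Lipschitz on $[0,\infty)^2$, with $\Phi_p(0,0)=0$. The second form gives $I_p=1-A_p$, where the affinity $A_p$ of [1] is obtained by using $tm/(pt+qm)$ in (1). We write $I_p^\circ$ for Csiszár's variant, obtained by replacing $PW$ in (1) with an arbitrary density and taking the infimum.

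### 2.1. The sharp concavity factor

Define

$$
R_p(s)=\frac{q\,s^2(1+s)}{(p+qs^2)\big((1+q)s-p\big)},\qquad K_p=\max\Big\{\frac1q,\ \max_{p\le s\le1}R_p(s)\Big\}.
$$

The following theorem is proved in Appendix A.

**Theorem 1.**

(i) *For every channel $W$, input laws $P_i$, and weights $\lambda_i\ge0$ summing to one,*

$$
\sum_i\lambda_i I_p(P_i,W)\le K_p\,I_p\Big(\sum_i\lambda_iP_i,\,W\Big). \tag{3}
$$

*Moreover, $I_p^\circ\le I_p\le K_pI_p^\circ$.*

(ii) *In neither statement can $K_p$ be lowered. For (3), this is already true for two input laws and channels with three inputs and two outputs. It is also true for positive Lipschitz densities on $[0,1]^2$.*

(iii) *Let $p_*=0.13706\ldots$ be the root in $(0,1)$ of $p^3+5p^2-8p+1$. Then $K_p=1/q$ if and only if $p\ge p_*$. The least value of $K_p$ is $K_{p_*}=1.1588\ldots$, and $K_p\sim1/(4\sqrt p)$ as $p\to0$.*

**Remarks.**

1. Theorem 1(i) of [1] is (3) with constant $1$. Its proof applies a log-sum inequality with weights that differ from those in the inequality to be shown.
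2. Positive Lipschitz densities on $[0,1]^2$ satisfy assumptions (A.1)–(A.3) of [1] with suitable constants, so those assumptions do not restore concavity.
3. For the conditional GMI of [1], (3) says that $I_p(\mathbf X;\mathbf Y|\mathbf Z)\le K_pI_p(\mathbf X;\mathbf Y)$ whenever $\mathbf Z\to\mathbf X\to\mathbf Y$ is a Markov chain.

### 2.2. A dichotomy for all generators

One might hope that another generator does better, or that the capacity is tractable without concavity. The next theorem, proved in Appendix B, excludes both possibilities.

**Theorem 2.** *Let $\phi$ be any convex generator that is not of Shannon type.*

(i) *There are a finite channel $W$ with positive entries and input laws $P_1,P_2$ such that*

$$
I_\phi\big(\tfrac12P_1+\tfrac12P_2,W\big)<\min\{I_\phi(P_1,W),\,I_\phi(P_2,W)\}.
$$

(ii) *The following problem is NP-hard under polynomial time Turing reductions: given a finite channel $W$ with positive rational entries and an integer $1/\varepsilon$ in unary, compute $C_\phi(W)$ within $\varepsilon$.*

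By (i), no strictly increasing function of $I_\phi$ is concave in the input. In contrast with (ii), the Shannon capacity of a channel with $N$ inputs is found within $\varepsilon$ by $O(\varepsilon^{-1}\log N)$ Blahut–Arimoto iterations [2].

### 2.3. Approximating the GMI capacity

Theorem 2 leaves room for algorithms that are polynomial for each fixed accuracy. For the GMI there is a simple one. Take $p$ rational, and let $|W|$ be the length of the description of $W$.

> **Algorithm 1: Approximation of the GMI capacity**
>
> **Input:** a finite rational channel $W$ and $\varepsilon\in(0,1)$.
>
> 1. Set $k=\lceil 2/(p\varepsilon)\rceil$.
> 2. Evaluate $I_p(\widehat P,W)$ for the empirical law $\widehat P$ of every $k$-tuple of inputs.
>
> **Output:** the largest value found, $\widehat C_p$.

The Gap Exponential Time Hypothesis (Gap-ETH) [17,18] asserts that there are $c_0,\gamma_0>0$ with the following property. No algorithm running in time $O(2^{c_0M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\gamma_0M$ clauses.

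**Theorem 3.**

(i) *Algorithm 1 runs in time $|W|^{O(1/(p\varepsilon))}$, and $(1-\varepsilon)C_p(W)\le\widehat C_p\le C_p(W)$. In particular, its additive error is at most $\varepsilon$.*

(ii) *Under Gap-ETH there is $c=c(p)>0$ such that, for each sufficiently small fixed $\varepsilon$, no algorithm computes $C_p(W)$ within $\varepsilon$ in time $O(|W|^{c/\varepsilon})$.*

The proof is in Appendix C.

## 3. Numerical illustration

A violation of concavity can be checked by hand. Let $p=1/2$. Take three inputs and a binary output, with $W(1|x)=0,\ 1,\ 1/10$ respectively. The divergence (2) between Bernoulli laws with means $w$ and $m$ is

$$
\frac{(w-m)^2}{(w+m)(2-w-m)}.
$$

For $P_1=(4/5,1/5,0)$ and $P_2=(0,0,1)$, the GMI is $2/9$ and $0$. At their midpoint it is

$$
\frac6{185}+\frac{17}{230}+\frac1{350}=0.1092\ldots<\frac19.
$$

Table 1 gives the worst-case factor. The last three columns are the proportions compared in Table 1 of [1].

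| $p$ | 0.01 | 0.05 | $p_*$ | 0.2 | 0.5 | 0.8 |
|---|---|---|---|---|---|---|
| $K_p$ | 2.90 | 1.55 | 1.16 | 1.25 | 2 | 5 |

*Table 1: The optimal constant in (3), to two decimals.*

## 4. Conclusion

We have found the exact factor by which the GMI can violate concavity. It is $2$ for an even split of the sample, and it exceeds $1.15$ for every split. The failure is shared by every mutual $f$-information other than the multiples of Shannon's, and in each case the capacity is NP-hard. The GMI capacity can still be approximated within $\varepsilon$ with a running time exponent of order $1/\varepsilon$, which is optimal under Gap-ETH.

## 5. Appendices

Appendix A reduces Theorem 1 to an inequality for one random variable. Appendix B proves Theorem 2 by a reduction from MAX-CUT. Appendix C proves Theorem 3, using one lemma from Appendix B.

### 5.1. Appendix A: Theorem 1

In this appendix $\Phi=\Phi_p$.

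**Lemma 1.** *If $T\ge0$ has finite mean $m$ and $c\ge0$, then*

$$
\mathbb E\,\Phi(T,m)\le K_p\,\mathbb E\,\Phi(T,c).
$$

*The constant is optimal, even for Bernoulli $T$ and $c\in(0,1)$.*

*Proof.* First let $T$ be Bernoulli with mean $m=s^2\in(0,1)$. By (2),

$$
\mathbb E\,\Phi(T,c)=qm+pc-\frac{mc}{p+qc},\qquad \mathbb E\,\Phi(T,m)=\frac{pm(1-m)}{p+qm}. \tag{4}
$$

The derivative of the first expression in $c$ is $p-pm/(p+qc)^2$. If $s\le p$, that expression is therefore nondecreasing on $c\ge0$. If $s>p$, it is minimized at $c=(s-p)/q$, with value

$$
\frac pq(1-s)\big((1+q)s-p\big).
$$

In the latter case the largest ratio $\mathbb E\,\Phi(T,m)/\mathbb E\,\Phi(T,c)$ is $R_p(s)$. Letting $c\to0$ and then $m\to0$ in (4) gives the ratio $1/q$. Thus no constant below $K_p$ is possible.

Now let $T$ be arbitrary. The cases $m=0$ and $c=m$ are trivial, and $c=0$ follows by continuity. Put

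$$
\Delta(t)=K_p\Phi(t,c)-\Phi(t,m).
$$

We must show that $\mathbb E\Delta(T)\ge0$. Since $\partial_t^2\Phi(t,m)=2pqm^2/(pt+qm)^3$, the sign of $\Delta''(t)$ is that of

$$
\frac{pt+qm}{pt+qc}-\Big(\frac{m^2}{K_pc^2}\Big)^{1/3}. \tag{5}
$$

*Case $c<m$.* Expression (5) decreases in $t$. Hence $\Delta$ is convex on $[0,t_*]$ and concave beyond $t_*$, for some $t_*\in[0,\infty]$. On the concave part, $\Delta'\ge\Delta'(\infty)=(K_p-1)q\ge p$. Set $\bar t=\mathbb E\min(T,t_*)\le m$. Jensen's inequality gives

$$
\mathbb E\Delta(T)\ge\Delta(\bar t)+p(m-\bar t)\ge p(m-\bar t)-\Phi(\bar t,m)\ge0,
$$

where the last step uses $q(m-\bar t)\le p\bar t+qm$.

*Case $c>m$.* Expression (5) increases to a positive limit. Hence $\Delta$ is concave on $[0,t_*]$ and convex beyond $t_*$, for some finite $t_*\ge0$. Replace each value of $T$ below $t_*$ by a random element of $\{0,t_*\}$ with that mean. Then replace all values in $[t_*,\infty)$ by their conditional mean. Both steps preserve $m$ and do not increase $\mathbb E\Delta(T)$.

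The resulting variable has one nonzero value, which we may scale to $1$ because $\Phi$ is homogeneous. If the variable is constant, the claim is trivial. Otherwise the Bernoulli calculation bounds the ratio by $1$ when $s\le p$, since $c>m$, and by $R_p(s)$ when $s>p$. ∎

*Proof of Theorem 1(i).* Let $Q$ be any output density. Apply Lemma 1 with $T=W(y|\mathbf X)$ and $c=Q(y)$, and integrate over $y$. Taking the infimum over $Q$ gives $I_p\le K_pI_p^\circ$. The bound $I_p^\circ\le I_p$ is immediate. As an infimum of linear functions of $P$, $I_p^\circ$ is concave, and (3) follows.

*Proof of (ii).* Let $T$ be Bernoulli with mean $m$, and let $c\in(0,1)$. Take a binary output with $W(1|x)=0,\ \delta,\ \delta c$. Put $P_1=(1-m,m,0)$ and $P_2=(0,0,1)$, so that $I_p(P_2,W)=0$.

The output $0$ contributes $O(\delta^2)$ to (1). With $m_\lambda=\lambda m+(1-\lambda)c$, we get

$$
I_p\big(\lambda P_1+(1-\lambda)P_2,W\big)=\delta\big[\lambda\,\mathbb E\,\Phi(T,m_\lambda)+(1-\lambda)\Phi(c,m_\lambda)\big]+O(\delta^2).
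$$

Here $\Phi(c,m_\lambda)=O(\lambda^2)$. Let $\delta\to0$ and then $\lambda\to0$. Any valid constant in (3) must be at least $\mathbb E\,\Phi(T,m)/\mathbb E\,\Phi(T,c)$, and hence at least $K_p$. A smaller constant in $I_p\le K_pI_p^\circ$ would give a smaller constant in (3), so that bound is also sharp.

For the continuous version, represent the letters by disjoint subintervals of $[0,1]$, and the laws and the channel by step densities. This preserves the GMI. Approximate these densities boundedly and almost everywhere by positive Lipschitz densities and conditional densities. The three GMI values converge by bounded convergence.

*Proof of (iii).* Clearing denominators shows that $R_p(s)\le1/q$ if and only if

$$
\chi(s):=qs^3-qs^2+p(1+q)s-p^2\ge0.
$$

We have $\chi(0)<0<\chi(p)=qp^3$, and $\chi>0$ on $[1,\infty)$. The discriminant of $\chi$ is

$$
4qp^3\,(p^3+5p^2-8p+1).
$$

If $p\ge p_*$, this is nonpositive. Then $\chi$ changes sign only once, in $(0,p)$, and $K_p=1/q$. If $p<p_*$, there are three distinct real roots with sum $1$. The largest lies in $(1/3,1)\subset(p,1)$, and $\chi$ is negative just to its left. Thus $K_p>1/q$.

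At $p=p_*$ the double root is $s_*=0.445\ldots$, so $R_{p_*}(s_*)=K_{p_*}$. For $p\le p_*$,

$$
-\partial_p\log R_p(s_*)=\frac1{q(p+qs_*^2)}-\frac{1+s_*}{2s_*-p(1+s_*)}>2.9-2.2>0.
$$

Since $1/q$ increases with $p$, it follows that $K_p$ is smallest at $p_*$.

Finally, write

$$
R_p(s)=\frac{qs}{p+qs^2}\cdot\frac{s(1+s)}{(1+q)s-p}.
$$

The first factor has maximum $\frac12\sqrt{q/p}$ at $s=\sqrt{p/q}$, and it is $o(p^{-1/2})$ if $s/\sqrt p$ tends to $0$ or $\infty$. The second factor is at most $2/q$ on $[p,1]$, and it tends to $1/2$ when $s\asymp\sqrt p\to0$. Hence $K_p\sim1/(4\sqrt p)$. ∎

### 5.2. Appendix B: Theorem 2

Each input letter will carry a *type* $\tau$ from a set of size $k$. One channel forces the type to be nearly uniform. A second channel rewards large cuts of a graph through the remaining part of the input. Throughout, $\phi$ is fixed and not of Shannon type, and implied constants depend only on $\phi$.

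For an input law $P$, let $\pi$ be the law of the type, and let $\bar\pi$ be the uniform law. Write $\overline C(U)$ for the maximum of $I_\phi(P,U)$ subject to $\pi=\bar\pi$. Let $(1-\omega)V\oplus\omega U$ be the channel that uses $U$ with probability $\omega$, uses $V$ otherwise, and reveals its choice.

**Lemma 2.** *Suppose that $I_\phi(P,V)\le I_0-\kappa\|\pi-\bar\pi\|_1^2$ for some $\kappa>0$, with equality when $\pi=\bar\pi$. Suppose also that $I_\phi(\cdot,U)$ is $L$-Lipschitz in $\ell^1$. Then for $0<\omega\le1/2$,*

$$
0\le C_\phi\big((1-\omega)V\oplus\omega U\big)-(1-\omega)I_0-\omega\overline C(U)\le\frac{\omega^2L^2}{2\kappa}.
$$

*Proof.* By homogeneity of $\Phi$, the information of the combined channel is $(1-\omega)I_\phi(P,V)+\omega I_\phi(P,U)$. This gives the lower bound.

Any $P$ is at distance $d=\|\pi-\bar\pi\|_1$ from a law with uniform type: keep the conditional laws given the type and replace $\pi$ by $\bar\pi$. The excess is therefore at most $\omega Ld-\kappa d^2/2\le\omega^2L^2/(2\kappa)$. ∎

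**Smoothing.** Since $\phi$ need not be differentiable, we average over a continuum of outputs and discretize at the end. A *bump* is a function

$$
\rho(z)=\beta\prod_{s=0}^1\big(r^2-(z_s-c_s)^2\big)_+^4,\qquad z=(z_0,z_1),
$$

with rational parameters $\beta>0$ and $c_0,c_1>r>0$. It is $C^3$ and is supported on a square inside $(0,\infty)^2$.

For $\theta\in(0,1)$, write $\theta_0=1-\theta$, $\theta_1=\theta$ and $m(z)=\theta_0z_0+\theta_1z_1$. For small $u,v$ define

$$
H_s(\theta,u,v)=\iint\rho(z)\,\Phi\big(z_s+u,\,m(z)+v\big)\,\mathrm dz,\qquad s=0,1.
$$

The map $z\mapsto(z_s+u,m(z)+v)$ is an affine bijection. After this change of variables, the parameters occur only in $\rho$ and the Jacobian. Hence $H_s$ is $C^3$ in $(\theta,u,v)$.

With derivatives taken at $u=v=0$, put $g_s=\partial_u\partial_vH_s$ and $\bar g=\sum_s\theta_s\partial_v^2H_s$. Define the quadratic form

$$
\mathcal Q_\theta(a_0,a_1)=(a_0+a_1)\Big(g_0a_0+g_1a_1+\tfrac12\bar g\,(a_0+a_1)\Big).
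$$

**Lemma 3.** *There are a bump $\rho$ and a rational $\theta^\circ\in(0,1)$ for which $\mathcal Q_{\theta^\circ}$ has a positive eigenvalue.*

*Proof.* If $g_0\ne g_1$, then $\mathcal Q_\theta$ is a product of two independent linear forms and takes positive values. This condition is open in $\theta$. Suppose, for a contradiction, that $g_0=g_1$ for all bumps and all $\theta$.

Let $h(t)=\phi(t)-t\phi'_+(t)$, where $\phi'_+$ is the right derivative. This function is nonincreasing, and $\partial_m\Phi(t,m)=h(t/m)$ almost everywhere. Fix $\theta$ and set

$$
\Gamma(z)=\sum_s\theta_s\,h\big(z_s/m(z)\big),\qquad \mathbf e=(-1/\theta_0,\,1/\theta_1).
$$

Translation along $\mathbf e$ preserves $m(z)$. Therefore

$$
\iint\rho(z-\eta\mathbf e)\,\Gamma(z)\,\mathrm dz=\theta_0\,\partial_vH_0(\theta,-\eta/\theta_0,0)+\theta_1\,\partial_vH_1(\theta,\eta/\theta_1,0).
$$

The derivative at $\eta=0$ is $g_1-g_0=0$. By continuity this also holds for bumps with real centers. Thus the average of $\Gamma$ against a bump does not change as the center moves along $\mathbf e$. Shrinking the radius shows that $\Gamma$ takes the same value at any two of its continuity points on the line $m(z)=1$.

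In other words, $\theta_0h(t_0)+\theta_1h(t_1)$ is constant over continuity points $t_0,t_1$ of $h$ with $\theta_0t_0+\theta_1t_1=1$. Approaching $(1,1)$ from the two sides gives

$$
\theta_0h(1-)+\theta_1h(1+)=\theta_0h(1+)+\theta_1h(1-).
$$

Taking $\theta\ne1/2$ shows that $h$ is continuous at $1$. The constant is therefore $h(1)$ for every $\theta$.

It follows that the points of the graph of $h$ above $t_0$, $1$ and $t_1$ are collinear whenever $t_0<1<t_1$ are continuity points. Hence $h(t)=-at-b$ outside a countable set. Integrating $(\phi(t)/t)'=-h(t)/t^2$ from $1$ gives $\phi(t)=at\log t+b(t-1)$, a contradiction. ∎

The next lemma constructs the channel that controls the type, without relying on concavity of $I_\phi$.

**Lemma 4.** *There is $\kappa_0>0$ such that, for every sufficiently large prime $k$, the channel $V$ in (7) below satisfies the first hypothesis of Lemma 2 with $\kappa=\kappa_0/(4k^4)$.*

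*Proof.* Choose $t_0<1<t_1$ such that $\phi$ is not affine on $[t_0,t_1]$. Choose a bump $\rho_0$ with $c_0=c_1$ that is positive at $(t_0,t_1)$. Normalize it so that $\iint\rho_0z_0\,\mathrm dz=\iint\rho_0z_1\,\mathrm dz=1$. Put

$$
B(\theta)=\iint\rho_0(z)\sum_s\theta_s\,\Phi\big(z_s,m(z)\big)\,\mathrm dz.
$$

Then $B$ is continuous on $[0,1]$, is $C^3$ on $(0,1)$, and vanishes at both endpoints. The integrand is nonnegative by Jensen's inequality. It is positive at $(t_0,t_1)$ when $\theta_0t_0+\theta_1t_1=1$. Thus $\max B>0$.

For slopes $\ell$ near zero, all maximizers of $B(\theta)-\ell\theta$ are interior. The maximizer is unique except for countably many $\ell$, because the maximum value is convex in $\ell$ and has a corner wherever uniqueness fails. By Sard's theorem, almost every $\ell$ is a regular value of $B'$. So for some $\ell$ there is a unique maximizer $\theta^*\in(0,1)$, and $B''(\theta^*)<0$.

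Consequently there are an open interval $\Theta\subset(0,1)$ containing $\theta^*$ and a constant $\kappa_0>0$ such that

$$
B(\theta')\le B(\theta)+B'(\theta)(\theta'-\theta)-\kappa_0(\theta'-\theta)^2\qquad(\theta\in\Theta,\ \theta'\in[0,1]). \tag{6}
$$

Indeed, for $\theta'$ in a neighborhood of $\theta^*$ this follows from Taylor's theorem. Outside that neighborhood, the tangent at $\theta^*$ exceeds $B$ by a fixed positive amount, and so do all nearby tangents.

Fix a rational $\theta^\dagger\in\Theta$ and put $a=\lfloor k\theta^\dagger\rfloor$, so that $a/k\in\Theta$ for large $k$. Identify the types with $\mathbb Z_k$, and let $S_j=\{j,\ldots,j+a-1\}$. Define

$$
V(j,z\,|\,\tau)=\frac1k\,\rho_0(z)\,z_{\mathbf 1\{\tau\in S_j\}},\qquad j\in\mathbb Z_k. \tag{7}
$$

The numbers $d_j=\pi(S_j)-a/k$ sum to zero. By (6),

$$
I_\phi(P,V)=\frac1k\sum_jB\big(\pi(S_j)\big)\le B(a/k)-\frac{\kappa_0}k\|d\|_2^2,
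$$

with equality when $\pi=\bar\pi$.

Finally, $d_{j+1}-d_j=\pi(j+a)-\pi(j)$, and $a$ generates $\mathbb Z_k$ because $k$ is prime. Hence $\max\pi-\min\pi\le2\|d\|_1$. This gives $\|\pi-\bar\pi\|_1\le2k^{3/2}\|d\|_2$, which proves the lemma with $I_0=B(a/k)$. ∎

*Proof of Theorem 2.* For a multigraph $G$ with $n$ vertices and nonempty edge set $E$, let $\mathrm{mc}(G)$ be the largest fraction of edges in a cut. There is an absolute constant $\gamma\in(0,1)$ such that computing $\mathrm{mc}(G)$ within $\gamma$ is NP-hard [19].

**The channel of a graph.** Take $\rho$ and $\theta^\circ$ from Lemma 3. Scale $\rho$ so that $\iint\rho z_s\,\mathrm dz<1$ for $s=0,1$. Let $\Lambda>0$ be the top eigenvalue of $\mathcal Q_{\theta^\circ}$, with unit eigenvector $\mu^\circ$. Fix a rational vector $\mu$ so close to $\mu^\circ$ that, for all $\theta$ near $\theta^\circ$,

$$
\big|\mathcal Q_\theta(\mu_0d_0,\mu_1d_1)-\mathcal Q_{\theta^\circ}(\mu_0^\circ d_0,\mu_1^\circ d_1)\big|\le\Lambda\gamma\qquad(|d_0|,|d_1|\le2). \tag{8}
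$$

Choose a sufficiently large prime $k=O(n)$, and put $\theta=\lfloor k\theta^\circ\rfloor/k$. Give each type a class $s(\tau)\in\{0,1\}$, with exactly $k\theta$ types in class $1$. We take $k$ large enough that both classes contain at least $n$ types. Assign to each vertex $i$ its own two types $\tau_{i0}$ and $\tau_{i1}$, of classes $0$ and $1$.

The inputs are the pairs $x=(\tau,\sigma)\in\mathbb Z_k\times\{-1,1\}$. For an edge $e=ij$, define

$$
A_e(x)=\sigma\,\mu_{s(\tau)}\big(\mathbf 1\{\tau\in\{\tau_{i0},\tau_{i1}\}\}-\mathbf 1\{\tau\in\{\tau_{j0},\tau_{j1}\}\}\big).
$$

Let $\delta=k^{-3}$. The channel $U_G$ has outputs $(e,\pm,z)$ with density

$$
U_G(e,\pm,z\,|\,x)=\frac{\rho(z)}{2|E|}\big(z_{s(\tau)}\pm\delta A_e(x)\big). \tag{9}
$$

It has one further output, which takes the remaining probability $1-\iint\rho z_{s(\tau)}\,\mathrm dz$.

For large $k$, this probability and the parenthesis in (9) lie in a fixed compact subinterval of $(0,\infty)$. On the square of that interval, $\Phi$ is bounded and Lipschitz. By homogeneity, $I_\phi(\cdot,U_G)$ is $O(1)$-Lipschitz in $\ell^1$.

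**Its information.** Let $P$ have uniform type. The numbers $\xi_{is}=\mathbb E[\sigma\,|\,\tau=\tau_{is}]$ range freely over $[-1,1]$, and

$$
\mathbb E\big[A_e\,\mathbf 1\{s(\tau)=s\}\big]=\mu_s(\xi_{is}-\xi_{js})/k.
$$

The outputs in (9) contribute

$$
\frac1{2|E|}\sum_{e,\pm}\mathbb E\,H_{s(\tau)}\big(\theta,\pm\delta A_e,\pm\delta\,\mathbb EA_e\big)
$$

to $I_\phi(P,U_G)$. Expand to second order in $\delta$. The first order terms cancel between the two signs. The terms containing $\partial_u^2H_s$ add up to $\delta^2k^{-1}\sum_s\mu_s^2\partial_u^2H_s$, which depends on neither $G$ nor $\xi$. The same is true of the zeroth order terms and of the contribution of the extra output. Hence

$$
I_\phi(P,U_G)=b_k+\frac{k^{-8}}{|E|}\sum_{ij\in E}\mathcal Q_\theta\big(\mu_0(\xi_{i0}-\xi_{j0}),\,\mu_1(\xi_{i1}-\xi_{j1})\big)+O(k^{-9}), \tag{10}
$$

where $b_k$ depends only on $k$ and $\phi$.

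With $(\theta^\circ,\mu^\circ)$ in place of $(\theta,\mu)$, the sum in (10) is at most

$$
\Lambda\sum_s(\mu_s^\circ)^2\sum_{ij\in E}(\xi_{is}-\xi_{js})^2\le4\Lambda|E|\,\mathrm{mc}(G),
$$

because a convex function on $[-1,1]^n$ is maximized at a vertex. Equality holds throughout when $\xi_{\cdot0}=\xi_{\cdot1}$ is the sign vector of a maximum cut. By (8),

$$
\overline C(U_G)=b_k+4\Lambda k^{-8}\big(\mathrm{mc}(G)+\eta_G\big)+O(k^{-9}),\qquad|\eta_G|\le\gamma/4.
$$

**A finite channel.** Form $(1-\omega)V\oplus\omega U_G$ with $\omega=k^{-13}$, where $V$ ignores $\sigma$. Divide each side of the supports of $\rho_0$ and $\rho$ into $k^{22}$ equal parts. Report only the resulting square that contains $z$, and call this finite channel $W_G$.

Its entries are positive rationals, obtained by integrating fixed polynomials over rational squares. It can be written down in polynomial time.

The factors multiplying $\rho_0$ in (7) and $\rho$ in (9) are affine in $z$. Merging a square therefore amounts to replacing $z$ in these factors by its weighted barycenter in the square. This changes the information by $O(k^{-22})$, uniformly in $P$.

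By Lemma 4, the error in Lemma 2 is $O(\omega^2k^4)=O(k^{-22})$. Consequently

$$
C_\phi(W_G)=b'_k+4\Lambda k^{-21}\big(\mathrm{mc}(G)+\eta_G\big)+O(k^{-22}), \tag{11}
$$

with $b'_k$ independent of $G$.

**Conclusion of the proof.** Let $G_0$ have the same vertices as $G$ and a single edge, so that $\mathrm{mc}(G_0)=1$. By (11),

$$
1+\frac{k^{21}}{4\Lambda}\big(C_\phi(W_G)-C_\phi(W_{G_0})\big)
$$

is within $\gamma/2+O(1/k)$ of $\mathrm{mc}(G)$. Two capacity computations with $\varepsilon=k^{-22}$, and a fixed rational approximation of $\Lambda$, thus give $\mathrm{mc}(G)$ within $\gamma$. The reduction uses finitely many rational constants that depend on $\phi$, and it never evaluates $\phi$. This proves (ii).

For (i), use $W_{G_0}$ and laws $P_1,P_2$ with uniform type. Under $P_1$, let $\xi_{\cdot0}=\xi_{\cdot1}$ be a sign vector that cuts the edge. Under $P_2$, use its negative. Their midpoint has $\xi=0$. By (8) and (10), both endpoint values exceed the midpoint value by at least $3\Lambda k^{-21}-O(k^{-22})$, which is positive for large $k$. ∎

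### 5.3. Appendix C: Theorem 3

*Proof of (i).* For $\vartheta\in[0,1]$, (2) gives

$$
\Phi_p\big(t,\vartheta t+(1-\vartheta)m\big)\ge\frac{(1-\vartheta)^2}{1+q\vartheta/p}\,\Phi_p(t,m)\ge\Big(1-\frac{2\vartheta}p\Big)\Phi_p(t,m). \tag{12}
$$

Let $P$ attain the capacity. Draw $\mathbf X_1,\ldots,\mathbf X_k$ independently from $P$, and let $\widehat P$ be their empirical law. By symmetry,

$$
\mathbb E\,I_p(\widehat P,W)=\mathbb E\sum_y\Phi_p\big(W(y|\mathbf X_1),\widehat PW(y)\big).
$$

Given $\mathbf X_1$, the mean of $\widehat PW$ is $k^{-1}W(\cdot|\mathbf X_1)+(1-k^{-1})PW$. Jensen's inequality and (12) yield

$$
\mathbb E\,I_p(\widehat P,W)\ge\Big(1-\frac2{pk}\Big)C_p(W)\ge(1-\varepsilon)C_p(W).
$$

Some $k$-tuple attains at least this mean, and there are at most $|W|^k$ tuples. The additive bound follows from $C_p\le1$.

*Proof of (ii).* The reduction of Papadimitriou and Yannakakis [20] to formulas with boundedly many occurrences of each variable has linear size. It preserves satisfiability and preserves the gap up to a constant factor. After changing $c_0$ and $\gamma_0$, we may therefore assume in Gap-ETH that every variable occurs at most $D$ times, for an absolute constant $D$. By repeating literals, we give each clause exactly three positions.

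Fix a large integer $k$. For large $M$, adding fewer than $k$ clauses on new variables and halving $\gamma_0$ lets us assume that $k$ divides $M$. Implied constants below do not depend on $k$ or the formula.

Split the clauses into $k$ equal groups, which are the types. An input is a pair $(\tau,\sigma)$, where $\sigma$ is an assignment to the variables of group $\tau$ that satisfies all its clauses. If some group has no such assignment, we reject the formula. There are at most $k2^{3M/k}$ inputs.

Let $r_v$ be the fraction of all literal positions occupied by variable $v$, and let $r_{\tau v}$ be that fraction within group $\tau$. Thus $r_v=k^{-1}\sum_\tau r_{\tau v}$. Define

$$
U(v,b\,|\,\tau,\sigma)=\tfrac14r_v+\tfrac12r_{\tau v}\,\mathbf 1\{\sigma_v=b\},\qquad b\in\{0,1\},
$$

where the second term is zero if $v$ does not occur in group $\tau$.

Let $P$ have uniform type, and put $\xi_{vb}=\mathbb E[r_{\tau v}\mathbf 1\{\sigma_v=b\}]/r_v$. Then

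$$
\xi_{v0}+\xi_{v1}=1,\qquad PU(v,b)=r_v(1+2\xi_{vb})/4.
$$

Except on an event of probability at most $D/k$, we have $U(v,b\,|\,\tau,\sigma)=r_v/4$. Since $0\le tm/(pt+qm)\le m/p$, the identity $I_p=1-A_p$ gives

$$
I_p(P,U)=1-\sum_vr_v\Psi(\xi_{v1})+O(1/k), \tag{13}
$$

where

$$
\Psi(\xi)=\frac{\psi(\xi)+\psi(1-\xi)}4,\qquad\psi(\xi)=\frac{1+2\xi}{1+2q\xi}.
$$

The function $\Psi$ is strictly concave and symmetric about $1/2$. Hence $\Psi(\xi)\ge\Psi(0)+\kappa_1\min(\xi,1-\xi)$ for some $\kappa_1=\kappa_1(p)>0$.

If the formula is satisfiable, let $P$ be uniform on the $k$ restrictions of one satisfying assignment. Then every $\xi_{v1}$ is $0$ or $1$, and

$$
\overline C(U)\ge1-\Psi(0)-O(1/k).
$$

Suppose instead that every assignment violates at least $\gamma_0M$ clauses. Given $P$ with uniform type, choose $\sigma_v^*$ to maximize $\xi_{vb}$ over $b$. Draw $(\tau,\sigma)$ from $P$ and then a uniform literal position in group $\tau$. The probability that $\sigma$ and $\sigma^*$ disagree there is $\sum_vr_v\min(\xi_{v0},\xi_{v1})$.

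The clause drawn is uniform and is satisfied by $\sigma$. Whenever $\sigma^*$ violates it, the two assignments disagree in at least one of its three positions. The probability is thus at least $\gamma_0/3$. By (13),

$$
\overline C(U)\le1-\Psi(0)-\kappa_1\gamma_0/3+O(1/k).
$$

For large $k$, the bounds in the two cases are separated by at least $\kappa_1\gamma_0/4$.

It remains to control the type. Let $V$ output $\tau$ without noise. Then

$$
I_p(P,V)=1-\sum_\tau\frac{\pi(\tau)^2}{p+q\pi(\tau)}.
$$

The second derivative of $t^2/(p+qt)$ is at least $2p^2$ on $[0,1]$. So the first hypothesis of Lemma 2 holds with $\kappa=p^2/k$, and $I_0$ depends only on $p$ and $k$. The second holds with $L=2/p$, because the divergence lies in $[0,1]$ and $tm/(pt+qm)$ is $(1/p)$-Lipschitz in $m$.

Take $W=(1-\omega)V\oplus\omega U$ with $\omega=\beta/k$. Here $\beta$ is a positive rational satisfying $2\beta/p^4\le\kappa_1\gamma_0/8$. The error in Lemma 2 is then at most $\omega\kappa_1\gamma_0/8$. Hence the values of $C_p(W)$ in the two cases lie on opposite sides of an interval that does not depend on the formula and has length at least

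$$
\omega\kappa_1\gamma_0/8=:3c_1/k.
$$

Given a small fixed $\varepsilon$, take $k=\lfloor c_1/\varepsilon\rfloor\ge c_1/(2\varepsilon)$. An estimate of $C_p(W)$ within $\varepsilon$ distinguishes the two cases. For large $M$, the channel can be constructed in time $2^{3M/k}\mathrm{poly}(M)\le2^{4M/k}$, which also bounds $|W|$.

An algorithm with running time $O(|W|^{c/\varepsilon})$ would therefore distinguish the cases in time $O(2^{4M/k}+2^{8cM/c_1})$. For $c=c_0c_1/8$ and all sufficiently small $\varepsilon$, this contradicts Gap-ETH. ∎
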